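\documentclass[aps,twocolumn,nofootinbib]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vt}{\vec{\theta}}
\newcommand{\vd}{\vec{\delta}}
\newcommand{\NW}{\|\nabla C\|_W}
\newcommand{\epsM}{\epsilon_{\rm M}}
\newcommand{\epsS}{\epsilon_{\rm S}}

\begin{document}

\title{Bounding gradients with information content: a short proof by reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The information content of a variational landscape measures how its slopes vary along a random walk.
P\'erez-Salinas, Wang and Bonet-Monroig used it to bound the average norm of the gradient, in a model with isotropic steps and Gaussian slopes.
In this work we give a short proof of their bounds, with the same constants and over the whole range of their parameters.
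Reflecting one step of the walk shows that certain pairs of symbols have probability at most $1/4$, and each bound then follows from one line of inequalities.
The argument also closes a gap in the original proof.
We show that neither assumption of the model can be dropped, and we characterize the landscapes whose slopes become Gaussian.
For these landscapes the bounds hold for measured data with probability tending to one.
\end{abstract}

\maketitle

\section{Introduction}
Variational quantum algorithms (VQAs) train a quantum circuit by minimizing a cost function on a classical computer~\cite{peruzzo}.
Training stalls on a barren plateau, where the gradient is exponentially small in the number of qubits~\cite{mcclean,cerezo}.
The size of the gradient can be bounded analytically for broad families of circuits~\cite{letcher}.
For other circuits, and on real hardware, it has to be inferred from data.

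One tool for this task is the information content (IC), introduced for discrete landscapes in ref.~\cite{vassilev} and adapted to continuous ones in ref.~\cite{munoz}.
P\'erez-Salinas, Wang and Bonet-Monroig~\cite{source} related it to the average norm of the gradient.
Their main result consists of a two-sided bound from the maximum of the IC and an upper bound from its small values (Theorems~2 and~3 there).
The resulting estimator has since been used on up to 102 qubits~\cite{schmitt}.
We know of no proof other than the original one.

That proof has two parts.
The first finds the beta distribution of a squared slope, writes its distribution function as an incomplete beta function, and passes to a Gaussian limit.
The second turns a value of the IC into bounds on probabilities.
For high IC it inverts the entropy function and redistributes probability at constant IC through implicitly defined functions.
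For low IC it uses a separate case analysis.

In this work, we replace the second part by one symmetry and two lines of inequalities, Eqs.~\eqref{eq:chain} and~\eqref{eq:lowchain}.
The first part reduces to the law of large numbers.
From ref.~\cite{source} we keep the split of the six pairs of symbols into four and two, the use of concavity, and the final inversion of the normal distribution function.
The new ingredient is the reflection of a single step, which for high IC we combine with the fact that $-x\log x$ takes the same value at $1/4$ and $1/2$.

The statement itself needs one clarification.
The bounds are announced in ref.~\cite{source} for arbitrary landscapes, but are derived by treating the slopes as exactly Gaussian.
Without this assumption the upper bounds are false.
We therefore prove inequalities that hold for every landscape, and obtain the original bounds from them by inserting the Gaussian law.

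Section~\ref{sec:background} fixes the notation.
Section~\ref{sec:main} states the bounds, whose proof consists of Eq.~\eqref{eq:reflection} and Appendices~\ref{app:high}--\ref{app:main}.
Section~\ref{sec:scope}, which that proof does not use, treats measured data and the role of the assumptions.
We conclude in Section~\ref{sec:conclusions}.

\section{Background}\label{sec:background}
\subsection{Variational landscapes}
A parameterized circuit $U(\vt)$, a state $|\psi_0\rangle$ and an observable $\hat O$ define the cost function
\begin{equation}
C(\vt)=\langle\psi_0|U^\dagger(\vt)\,\hat O\,U(\vt)|\psi_0\rangle,
\quad \vt\in[0,2\pi)^m .
\end{equation}
Its quantum origin plays no role below, and $C$ may be any differentiable function.

A random walk $W$ of $S\ge2$ steps leaves its $i$th point $\vt_i$ along a unit vector $\vd_i$.
As in Section~III\,A of ref.~\cite{source}, we identify the difference quotient of $C$ over this step with the slope
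\begin{equation}
X_i=\nabla C(\vt_i)\cdot\vd_i .
\end{equation}
The average norm of the gradient is defined by
\begin{equation}
\NW^2=\E\,\|\nabla C(\vt_i)\|^2 .
\end{equation}
We take it to be positive and finite, and write $\sigma=\NW/\sqrt m$.

\subsection{Information content}
Given a threshold $\epsilon\ge0$, step $i$ receives the symbol $+$ if $X_i>\epsilon$, the symbol $-$ if $X_i<-\epsilon$, and the symbol $\odot$ otherwise.
Let $p_a$ be the probability of the symbol $a$.
Let $p_{ab}$ be the probability that a uniformly chosen pair of consecutive steps reads $ab$.

\begin{definition}[IC~\cite{vassilev,munoz}]
With $h(x)=-x\log_6x$ and $h(0)=0$, the IC at threshold $\epsilon$ is
\begin{equation}
H(\epsilon)=\sum_{a\ne b}h(p_{ab}).
\end{equation}
\end{definition}

We write $H_M$ for the maximum of $H$ and $\epsM$ for a threshold that attains it.
For $\eta>0$, we write $\epsS$ for the smallest threshold with $H(\epsS)\le\eta$.
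In ref.~\cite{source} the probabilities $p_{ab}$ are identified with the frequencies observed along the walk.
We work with probabilities, and return to frequencies in Section~\ref{sec:data}.

The function $h$ is concave, increases strictly up to its maximum at $1/e$, and satisfies $h(1/4)=h(1/2)$.
The bounds are expressed through
\begin{equation}
F(x)=4h(x)+2h(1/2-2x).
\end{equation}
Since $F'(x)=4\log_6[(1/2-2x)/x]$, this function increases strictly on $[0,1/6]$, from $2h(1/2)$ to $1$.
Each $H\in(2h(1/2),1]$ therefore equals $F(q)$ for a unique $q\in(0,1/6]$.\footnote{This is the root meant in ref.~\cite{source}. A root above $1/6$ would make the interval in Eq.~\eqref{eq:mic} empty.}

\section{From information content to the norm of the gradient}\label{sec:main}
This section first describes the law of the slopes.
We then bound the probabilities of single symbols in terms of the IC, and translate the result into bounds on $\NW$.

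\subsection{Distribution of the slopes}
The model of ref.~\cite{source} has two ingredients, which we make precise as follows.
\begin{itemize}
\item[(I)] \emph{Isotropic steps.} The points $\vt_i$ have a common distribution. Each $\vd_i$ is uniform on the unit sphere and independent of the walk up to and including $\vt_i$.
\item[(G)] \emph{Gaussian slopes.} Each $X_i$ has the law $\mathcal N(0,\sigma^2)$.
\end{itemize}
For example, (I) holds for the isotropic walk on the torus with a uniform starting point and a fixed step length.
Under (I) all slopes have the same law, so both marginals of $(p_{ab})$ equal $(p_a)$.

Condition (G) is the form in which Corollary~1 of ref.~\cite{source} enters the original proof.
It idealizes a limit of many parameters, and the next lemma says exactly when that limit holds.

\begin{lemma}\label{le:gauss}
Assume (I), and let $R_i=\|\nabla C(\vt_i)\|/\NW$.
Along a sequence of landscapes with $m\to\infty$, the law of $X_i/\sigma$ tends to $\mathcal N(0,1)$ if and only if
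\begin{equation}\label{eq:shell}
\E(R_i-1)^2\to0 .
\end{equation}
\end{lemma}
This is an elementary case of a classical principle for random projections~\cite{sudakov,diaconis,duembgen}.
Appendix~\ref{app:gauss} contains a direct proof.

\subsection{Probabilities of single symbols}
Only (I) is used in this subsection.
The reflection $\vd_{i+1}\mapsto-\vd_{i+1}$ leaves $X_i$ unchanged, reverses $X_{i+1}$, and preserves their joint law.
Hence $p_{a+}=p_{a-}$ for every $a$, and summing over $a$ gives $p_+=p_-\le1/2$.
Moreover, $p_{a+}+p_{a-}\le\min\{p_a,1-p_\odot\}$, which is at most $1/2$ for each of the three symbols $a$.
Thus
\begin{equation}\label{eq:reflection}
p_{a+}=p_{a-}\le\tfrac14\qquad\text{for every }a .
\end{equation}

\subsubsection*{Large values of the IC}
A large IC prevents any symbol from being rare.
\begin{lemma}\label{le:high}
Assume (I). If $H(\epsilon)=F(q)$ with $q\in(0,1/6]$, then $p_a\ge2q$ for every symbol $a$.
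\end{lemma}
We prove this in Appendix~\ref{app:high}.

\subsubsection*{Small values of the IC}
A small IC forces most steps to be flat.
\begin{lemma}\label{le:low}
Assume (I). At every threshold,
\begin{equation}
1-p_\odot\le H(\epsilon)\log_26\le3H(\epsilon).
\end{equation}
\end{lemma}
We prove this in Appendix~\ref{app:low}.

\subsection{Bounds on the norm of the gradient}
Inserting (G) in these two lemmas gives the main result of ref.~\cite{source}.
We write $\Phi$ for the standard normal distribution function.

\begin{theorem}[Bounds from $H_M$]\label{th:mic}
Assume (I) and (G). Let $H_M>2h(1/2)$, and let $q\in(0,1/6]$ solve $F(q)=H_M$. Then
\begin{equation}\label{eq:mic}
\frac{\epsM\sqrt m}{\Phi^{-1}(1-2q)}\le\NW\le
\frac{\epsM\sqrt m}{\Phi^{-1}\!\left(\frac{1+2q}{2}\right)} .
\end{equation}
\end{theorem}

\begin{theorem}[Bound from $\epsS$]\label{th:sic}
Assume (I) and (G), and let $0<\eta<1/3$. Then
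\begin{equation}\label{eq:sic}
\NW\le\frac{\epsS\sqrt m}{\Phi^{-1}(1-3\eta/2)} .
\end{equation}
\end{theorem}
Both theorems are deduced in Appendix~\ref{app:main}.
The original restriction $\eta\le1/6$ is not needed.

Lemmas~\ref{le:high} and~\ref{le:low} are exact for every landscape and every $m$, so deviations from (G) are easy to track.
If the distribution function of $X_i/\sigma$ is uniformly within $\kappa$ of $\Phi$, Lemma~\ref{le:high} gives
\begin{equation}
\tfrac12+q-\kappa\le\Phi(\epsM/\sigma)\le1-2q+\kappa .
\end{equation}

\section{Scope of the bounds}\label{sec:scope}
\subsection{Information content from measured data}\label{sec:data}
In practice (G) holds at best in a limit, and the IC is computed from one finite walk.
The bounds survive both changes with no correction terms.

\begin{theorem}[Empirical IC]\label{th:data}
Consider landscapes and walks satisfying (I) and Eq.~\eqref{eq:shell}, with $m,S\to\infty$.
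Fix $0<\eta<1/3$, and compute $H_M$, $q$, $\epsM$ and $\epsS$ from the observed frequencies of pairs.
Then Eqs.~\eqref{eq:mic} and~\eqref{eq:sic} hold with probability tending to one.
Moreover, in probability,
\begin{equation}\label{eq:limit}
H_M\to6h(1/9),\qquad \frac{\epsM\sqrt m}{\NW}\to\Phi^{-1}(2/3).
\end{equation}
\end{theorem}
The proof, in Appendix~\ref{app:data}, does not use Lemma~\ref{le:high}, and so gives a second explanation of Eq.~\eqref{eq:mic}.
In the Gaussian limit consecutive slopes become independent, and the IC peaks where the three symbols are equally likely.
Equation~\eqref{eq:mic} then reads $1/2+q\le2/3\le1-2q$, which is just $q\le1/6$.

\subsection{Role of the assumptions}
Condition (G) cannot be omitted.
A narrow spike in the landscape makes $\NW$ arbitrarily large while hardly changing the IC, and this violates both upper bounds (Appendix~\ref{app:spike}).
A lower bound does hold under (I) alone.
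Since $\E X_i^2=\sigma^2$, Lemma~\ref{le:high} and Chebyshev's inequality give $\NW\ge2\epsM\sqrt{qm}$.

Nor can one ignore how consecutive steps depend on each other.
Lemma~2 of ref.~\cite{source} asserts, for any sequence with $H=F(q)>2h(1/2)$, that any four of the six pairs have total probability at least $4q$.
However, the periodic sequence ${+}{+}{-}{+}{+}{-}\cdots$ has $H=2h(1/3)>2h(1/2)$ and contains no $\odot$.
The reason is that $h$ decreases beyond $1/e$, so adding probability to the two remaining pairs may lower their entropy.
Equation~\eqref{eq:reflection} supplies the missing control.

Under (G) alone, our proof still gives the lower bound in Eq.~\eqref{eq:mic}.
It also gives the upper bound whenever $H_M\ge0.812$.
That upper bound can fail at $H_M\approx0.80$, and Eq.~\eqref{eq:sic} can fail for every $\eta$ (Appendix~\ref{app:dependent}).

\section{Conclusions}\label{sec:conclusions}
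Information content offers a way to estimate gradients from few evaluations of a cost function.
In this work, we derived the bounds of ref.~\cite{source} from a reflection and one application of Jensen's inequality.
The proof shows that the IC locates quantiles of the slope on every landscape.
The Gaussian law is needed only to convert these quantiles into an average norm.

Two questions remain relevant for applications.
One is which families of circuits satisfy Eq.~\eqref{eq:shell}.
The other is how Eq.~\eqref{eq:limit} changes for long steps, where difference quotients are no longer close to directional derivatives.

\onecolumngrid
\clearpage
\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{le:gauss}}\label{app:gauss}
Let $\vec u_i$ be the unit vector along $\nabla C(\vt_i)$, or a fixed unit vector if the gradient vanishes.
Then
\begin{equation}\label{eq:factor}
X_i/\sigma=R_i\,\xi_i,\qquad \xi_i=\sqrt m\;\vec u_i\cdot\vd_i .
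\end{equation}
Given the walk up to $\vt_i$, the variable $\xi_i$ has the law of $\sqrt m\,g_1/\|\vec g\|$, where $\vec g$ is a standard Gaussian vector in $\mathbb R^m$.
Hence the $\xi_i$ are independent and identically distributed, $\xi_i$ is independent of $R_i$, and $\E\xi_i^2=1$.
By the law of large numbers $\|\vec g\|^2/m\to1$, so the law of $\xi_i$ tends to $\mathcal N(0,1)$.

If Eq.~\eqref{eq:shell} holds, then $\E(X_i/\sigma-\xi_i)^2=\E(R_i-1)^2\to0$, and $X_i/\sigma$ has the same limit.
Conversely, suppose that $X_i/\sigma$ has this limit.
Both $X_i/\sigma$ and $\xi_i$ have second moment $1$, so they are uniformly integrable and their first absolute moments tend to $\sqrt{2/\pi}$.
The ratio of these moments is $\E R_i$.
Therefore $\E(R_i-1)^2=2-2\,\E R_i\to0$. $\square$

\subsection{Proof of Lemma~\ref{le:high}}\label{app:high}
Fix a symbol $a$.
Of the six pairs of distinct symbols, four contain $a$.
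Let $x$ be their mean probability, and let $y$ be the mean probability of the other two.
Then $4x\le2p_a$ and $4x+2y\le1$.

Suppose that $y\le1/4$.
Then $h(y)\le h(1/4)=h(1/2)$, so by concavity $h\ge h(y)$ on the interval $[y,1/2]$.
This interval contains $1/2-2x$.
Together with Jensen's inequality, this gives
\begin{equation}\label{eq:chain}
F(q)=H\le4h(x)+2h(y)\le4h(x)+2h(1/2-2x)=F(x).
\end{equation}
As $F$ increases strictly on $[0,q]$, we obtain $x\ge q$, and so $p_a\ge2q$.

It remains to check that $y\le1/4$.
For $a=\odot$ we have $y=(p_{+-}+p_{-+})/2\le1/4$ by Eq.~\eqref{eq:reflection}.
For $a=+$ and $a=-$, the two values of $y$ add up to $(p_{-\odot}+p_{\odot-}+p_{+\odot}+p_{\odot+})/2\le1/2$.
One of them is thus at most $1/4$, which suffices because $p_+=p_-$. $\square$

\subsection{Proof of Lemma~\ref{le:low}}\label{app:low}
For $p\le1/4$ we have $h(p)\ge p\log_64$, that is, $2p\le h(p)\log_26$.
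By Eq.~\eqref{eq:reflection},
\begin{equation}\label{eq:lowchain}
1-p_\odot=\sum_a(p_{a+}+p_{a-})=2\,(p_{+-}+p_{-+}+p_{\odot+})\le H\log_26 . \qquad\square
\end{equation}

\subsection{Proof of Theorems~\ref{th:mic} and~\ref{th:sic}}\label{app:main}
Put $t=\epsilon\sqrt m/\NW$.
Under (G) we have $p_+=1-\Phi(t)$ and $p_\odot=2\Phi(t)-1$.
At $\epsilon=\epsM$, Lemma~\ref{le:high} gives $1/2+q\le\Phi(t)\le1-2q$, which is Eq.~\eqref{eq:mic}.
At $\epsilon=\epsS$, Lemma~\ref{le:low} gives $\Phi(t)\ge1-3\eta/2>1/2$, which is Eq.~\eqref{eq:sic}. $\square$

\subsection{Proof of Theorem~\ref{th:data}}\label{app:data}
Let $Z,Z'$ be independent standard normal variables, and let $f$ be a bounded Lipschitz function on $\mathbb R^2$.
By Eqs.~\eqref{eq:shell} and~\eqref{eq:factor}, the averages of $f(X_i/\sigma,X_{i+1}/\sigma)$ and of $f(\xi_i,\xi_{i+1})$ along the walk differ by $o(1)$ in mean.
The second average has variance $\mathcal O(1/S)$, because nonadjacent terms are independent, and its expectation tends to $\E f(Z,Z')$.
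So the empirical law of the pairs $(X_i,X_{i+1})/\sigma$ converges weakly, in probability, to the law of $(Z,Z')$.

Weak convergence to a law with a continuous distribution function is uniform over products of intervals (P\'olya's theorem).
Since $h$ is uniformly continuous on $[0,1]$, we get, in probability,
\begin{equation}\label{eq:uniform}
\sup_{t\ge0}|H(t\sigma)-H_\infty(t)|\to0,\qquad
H_\infty(t)=\sum_{a\ne b}h(\pi_a\pi_b),
\end{equation}
where $\pi_\pm=1-\Phi(t)$ and $\pi_\odot=2\Phi(t)-1$.
The probabilities $p_{ab}$ are the expected frequencies, so Eq.~\eqref{eq:uniform} also holds for the IC computed from them.

Jensen's inequality and $\sum_a\pi_a^2\ge1/3$ give
\begin{equation}
H_\infty(t)\le6h\!\left(\frac{1-\sum_a\pi_a^2}{6}\right)\le6h(1/9),
\end{equation}
with equality throughout exactly when all $\pi_a=1/3$, that is, at $t=\Phi^{-1}(2/3)$.
Thus $H_\infty$ is continuous on the compact interval $[0,\infty]$ and has a unique maximizer, and Eq.~\eqref{eq:uniform} implies Eq.~\eqref{eq:limit}.
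Because $2h(1/2)<6h(1/9)<1$, the root $q$ tends to some $q_*\in(0,1/6)$.
The inequalities $1/2+q_*<2/3<1-2q_*$ are strict, so Eq.~\eqref{eq:mic} holds with probability tending to one.

The probabilities $\pi_a\pi_b$ satisfy Eq.~\eqref{eq:reflection}, and hence Eq.~\eqref{eq:lowchain}.
With Eq.~\eqref{eq:uniform} this gives $2[1-\Phi(\epsS/\sigma)]\le\eta\log_26+o(1)$ in probability.
As $\log_26<3$, Eq.~\eqref{eq:sic} also holds with probability tending to one. $\square$

The theorem is unchanged if $\NW^2$ is replaced by the observed average of $\|\nabla C(\vt_i)\|^2$.
Indeed, the ratio of the two tends to $1$ in probability, since $\E|R_i^2-1|\le2[\E(R_i-1)^2]^{1/2}$, and all the limiting inequalities are strict.

\section{Details on the assumptions}

\subsection{Landscapes without Gaussian slopes}\label{app:spike}
Fix $0<\eta<1/3$.
Take the isotropic walk on the torus with a uniform starting point, and let $C_0(\vt)=\sum_{k=1}^m\cos\theta_k$.
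Here $\E(R_i-1)^2\le\E(R_i^2-1)^2=1/(2m)$.
By Eq.~\eqref{eq:uniform} and $6h(1/9)\approx0.8175$, we can fix $m$ so large that $H_M>0.8$.
All slopes of $C_0$ lie in $[-\sqrt m,\sqrt m]$, so its IC vanishes for $\epsilon\ge\sqrt m$.

Now let $C=C_0+K\chi$, where $\chi$ is a nonzero smooth function supported in a small ball of relative volume $\tau$.
Each $p_{ab}$ changes by at most $2\tau$, whatever the values of $K$ and $\epsilon$.
Choose $\tau$ so small that $H$ changes by less than $\min\{\eta,0.1\}$ at every threshold.
Then $H_M>0.7$ and $\epsM,\epsS\le\sqrt m$ for all $K$.
The upper bounds in Eqs.~\eqref{eq:mic} and~\eqref{eq:sic} therefore stay bounded as $K\to\infty$, while $\NW\to\infty$.

\subsection{Gaussian slopes with arbitrary dependence}\label{app:dependent}
Assume only (G).
Then $p_+=p_-$, so Appendix~\ref{app:high} still gives $p_\pm\ge2q$ and the lower bound in Eq.~\eqref{eq:mic}.
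For $a=\odot$, let $q_0=1/4-1/(2e)$ and suppose that $H\ge F(q_0)=4h(q_0)+2h(1/e)\approx0.811$.
Since $H\le4h(x)+2h(1/e)$, we must have $x\ge q_0$.
Then $y\le1/2-2x\le1/e$, and Eq.~\eqref{eq:chain} holds because $h$ increases on $[0,1/e]$.
The upper bound in Eq.~\eqref{eq:mic} follows.

Below this value the upper bound can fail.
Let $U$ be uniform on $[0,1]$, and set $U'=1/4-U$ if $U\le1/4$ and $U'=U$ otherwise.
Define two consecutive slopes by
\begin{equation}
|X|=\sigma\,\Phi^{-1}\!\left(\frac{1+U}{2}\right),\qquad
|X'|=\sigma\,\Phi^{-1}\!\left(\frac{1+U'}{2}\right).
\end{equation}
Give $X$ an independent fair sign.
Give $X'$ the opposite sign with probability $1/2$ if $U\le1/4$, and with probability $8/(3e)$ otherwise.
Both slopes then satisfy (G).

At a threshold with $p_\odot=u$, each of the four pairs of distinct symbols containing $\odot$ has probability $\frac12\max\{0,\min\{u,1/4-u\}\}$.
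This is at most $1/16$, with equality only at $u=1/8$.
At that threshold $p_{+-}=p_{-+}=1/e$, where $h$ is maximal.
Hence $\epsM$ corresponds to $u=1/8$, and
\begin{equation}
H_M=4h(1/16)+2h(1/e)>4h(1/16)+2h(3/8)=F(1/16).
\end{equation}
So $q>1/16$ and $p_\odot<2q$, which violates the upper bound in Eq.~\eqref{eq:mic} at $H_M\approx0.80$.
Finally, the choice $X'=X$ gives $H=0$ at every threshold, which violates Eq.~\eqref{eq:sic}.

\end{document}
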